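# Optimal rates for the choice of bandwidth in kernel regression with correlated residuals

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how accurately the bandwidth minimizing the weighted mean integrated squared error of a kernel estimator can be estimated from equally spaced data with stationary errors. The regression function has Hölder smoothness $p>2$ and is not linear on the region of interest. The errors have positive long-run variance, summable fourth cumulants, and covariances satisfying $\sum|\nu|^\alpha|\gamma_\nu|<\infty$. The kernel is a symmetric, compactly supported Lipschitz density which is positive at zero. We find the minimax relative rate for every $p>2$ and $\alpha>0$. There are five regimes, two of which arise because signal and noise are confounded. A single selector attains the rate, up to a logarithmic factor, for all $p>2$ and $\alpha\ge5/39$. More generally, we give a necessary and sufficient condition for such adaptation over a range $p>p_0$, $\alpha\ge\alpha_0$.

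*Some key words:* Adaptation; Bandwidth selection; Correlated residuals; Kernel estimator; Minimax rate.

## 1. Introduction

Consider observations at equally spaced points $t_i$ of $[0,1]$,

$$Y_i=g(t_i)+\varepsilon_i\quad(i=1,\ldots,n),\tag{1·1}$$

where $g$ is smooth and the $\varepsilon_i$ are stationary, with mean zero and unknown covariances $\gamma_\nu$. The estimator of Gasser & Müller (1979), with kernel $W$ and bandwidth $b$, is

$$\hat g(t,b)=\sum_{i=1}^nY_i\int_{(i-1)/n}^{i/n}\frac1bW\Big(\frac{t-u}b\Big)\,du.\tag{1·2}$$

We ask how well the data determine the bandwidth $b_M$ which minimizes its mean integrated squared error.

Herrmann, Gasser & Kneip (1992) constructed an iterative plug-in selector from an arbitrary consistent estimator $\hat S$ of $S=\sum\gamma_\nu$. Their main conditions are that $g$ has smoothness $p>2$, that cumulants of all orders are summable, and that $\sum|\nu\gamma_\nu|<\infty$. With $q=\min(p-2,2)$, their theorem bounds the relative error by

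$$O\{n^{-q/10}+|E(\hat S)-S|\}+O_p\{n^{-(q+3)/10}+|\hat S-E(\hat S)|\}.\tag{1·3}$$

Even if $S$ is known, this is never smaller than $n^{-1/5}$, and its exponent tends to zero as $p$ approaches 2.

Many other selectors are available; see Opsomer, Wang & Yang (2001). Modified cross-validation and the block bootstrap were studied by Chu & Marron (1991) and Hall, Lahiri & Polzehl (1995). Kernels vanishing at zero give first order optimal bandwidths (De Brabanter et al., 2018; Liu & Kong, 2025). Plug-in rules have been developed for parametric errors (Beran & Feng, 2002; Francisco-Fernández, Opsomer & Vilar-Fernández, 2004) and with a nonparametric estimator of $S$ (Feng, Gries & Fritz, 2020). The best rate known to us for these plug-in rules with a second order kernel is $n^{-2/7}$, which requires four derivatives.

For independent data much more is known. The rate $n^{-1/2}$ is attainable for sufficiently smooth functions (Härdle, Hall & Marron, 1992). Lower bounds for density estimation go back to Hall & Marron (1991) and, for the curvature functional, to Bickel & Ritov (1988). We know of no corresponding minimax theory for correlated residuals. The additional difficulty is that the same oscillation in the data may belong either to $g$ or to the residuals, and the two explanations call for different bandwidths.

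Our aim is to replace (1·3) by the best possible rate. Under weaker conditions we replace its exponent $q/10$, up to logarithms, by

$$\max\Big[\frac1{10},\ \min\Big\{\frac{4(p-2)}{4p+1},\ \frac12\Big\}\Big],$$

which is larger for every $p>2$. The selector does not use $p$. We then find the exact minimax rate when the covariances are unknown, and determine when it can be attained adaptively.

The selectors are defined in § 2 and the results are stated in § 3. Examples are given in § 4, and all proofs are in the Appendix.

## 2. Definition of the method

For a weight function $v$ vanishing near the boundary, write $\langle x,y\rangle=\int vxy$, $\|x\|^2=\langle x,x\rangle$ and $v_0=\int v$. Let $b_M$ be any minimizer of

$$M(b)=E\|\hat g(\cdot,b)-g\|^2$$

over $1/n\le b\le1/\log n$. Under the conditions of Herrmann et al. (1992) the optimal bandwidth has order $n^{-1/5}$, by their Proposition 2, so this restriction is eventually inactive. Plug-in rules aim at

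$$b_A=\Big(\frac{C_1S}{nC_2^2\|g''\|^2}\Big)^{1/5},\qquad C_1=v_0\int W^2,\quad C_2=\int x^2W(x)\,dx.\tag{2·1}$$

We estimate the function $M$ instead.

For a kernel $F$ put $F_b(t)=F(t/b)/b$, and write $F_by$ for the convolution $F_b*y$. Let $I$ be the identity, that is the unit mass at zero. Let $\bar Y$ equal $Y_i$ on $((i-1)/n,i/n]$ and zero outside $(0,1]$, so that $\hat g(\cdot,b)=W_b\bar Y$. For a fourth order pilot kernel $K$ and a pilot bandwidth $h\ge0$, with $K_0=I$, define

$$R_b=W_b-I,\quad V=W*W,\quad J_h=I-K_h,\quad G_h=2K_h-K_h*K_h.$$

The pilot residuals are $\hat\varepsilon=J_h\bar Y$. Given an estimator $\hat S$, we minimize one of two criteria over $H_n=[n^{-1/5}/\log n,\ n^{-1/5}\log n]$.

*Method* (i). For $h>0$, let $\hat b_1(h)$ minimize

$$\|R_b\bar Y\|^2-\|R_b\hat\varepsilon\|^2+n^{-1}v_0\hat S\,(V_b-R_b*R_b*G_h)(0).\tag{2·2}$$

This is a form of double smoothing (Härdle et al., 1992). As in Bickel & Ritov (1988), it is corrected so that the bias of the pilot enters only through its square.

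*Method* (ii). For $h\ge0$, let $\hat b_2(h)$ minimize

$$\|R_b\bar Y\|^2+2\langle\hat\varepsilon,W_b\hat\varepsilon\rangle+2n^{-1}v_0\hat S\,(W_b*G_h)(0).\tag{2·3}$$

For $h=0$ this is the risk estimator of Rice (1984) with $\hat S$ in place of the variance. For $h>0$ the covariance penalty is computed from the pilot residuals, and $\hat S$ only restores the low frequencies which the pilot has removed. Low frequencies were also treated separately by Chiu (1989), within a parametric model.

To estimate $S$, put $\mu=2m+1$ and

$$\hat S_m=\frac1{n-8\mu}\sum_{i=4\mu+1}^{n-4\mu}\ \sum_{\nu=-m}^m\Delta_i^+\Delta_{i+\nu}^-,\qquad\Delta_i^\pm=\sum_{j=0}^3(-1)^j\binom3jY_{i\pm j\mu}.\tag{2·4}$$

This is a variant of the lagged difference estimators of Müller & Stadtmüller (1988), Herrmann et al. (1992) and Chan (2022).

Tuning parameters are chosen by the rule of Lepski (1990). Given estimates $x_0,\ldots,x_{j_n}$ and thresholds $\tau_0\le\cdots\le\tau_{j_n}$, it selects the index

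$$\hat\jmath=\min\{j:\ |x_j-x_k|\le4\tau_k\text{ for all }k\ge j\}.\tag{2·5}$$

The selector $\hat b$ is obtained as follows:

(i) set $h_j=2^{-j}n^{-1/9}$ and $\tau_j=n^{-1}h_j^{-9/2}\log n$, and let $j_n$ be the first index with $h_j<n^{-1/5}$;

(ii) set $x_j=\log\hat b_1(h_j)$ for $j<j_n$, and $x_{j_n}=\log\hat b_2(0)$;

(iii) set $\hat b=\exp(x_{\hat\jmath})$.

## 3. Asymptotic results

Let $p>2$, $\alpha>0$ and $L>\max(1,1/v_0)$.

*Assumption* 1. The design is $t_i=(i-\frac12)/n$. The function $v$ is twice continuously differentiable on the line, positive on $(\delta,1-\delta)$ and zero elsewhere, where $0<\delta<\frac12$.

*Assumption* 2. The residuals are strictly stationary with mean zero and finite fourth moment, and

$$S\ge1/L,\qquad\sum_\nu(1+|\nu|)^\alpha|\gamma_\nu|\le L,\qquad\sum_{i,j,k}|\mathrm{cum}(\varepsilon_0,\varepsilon_i,\varepsilon_j,\varepsilon_k)|\le L.$$

*Assumption* 3. Let $l$ be the largest integer less than $p$. On $[0,1]$ the functions $g,\ldots,g^{(l)}$ are bounded by $L$, and $|g^{(l)}(x)-g^{(l)}(y)|\le L|x-y|^{p-l}$. Further, $\|g''\|^2\ge1/L$.

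*Assumption* 4. Both $W$ and $K$ are symmetric and vanish outside $[-1,1]$. The kernel $W$ is a probability density which is Lipschitz on the line. The kernel $K$ is infinitely differentiable, with $\int K=1$ and $\int x^2K(x)\,dx=0$.

Let $\mathcal P(p,\alpha,L)$ be the class of models satisfying Assumptions 2 and 3. It decreases as $p$ or $\alpha$ increases. Every model covered by (1·3) belongs to $\mathcal P(p,1,L)$ for some $L$. We need no moments beyond the fourth, and no lower bound for the spectral density away from frequency zero.

We say that $X_n=O_p(a_n)$ uniformly on a class if $\limsup_n\sup\mathrm{pr}(|X_n|>Ca_n)\to0$ as $C\to\infty$, the supremum being over the class. Constants $c,C>0$ depend only on $p,\alpha,L,v,W$ and $K$.

**Proposition 1.** *Suppose that Assumptions 1–3 hold. Let $1\le m\le n/48$ and $u_m=m(m/n)^{2\min(p,3)}$. Then*

$$|E(\hat S_m)-S|\le C\Big(\sum_{|\nu|>m}|\gamma_\nu|+u_m\Big),\qquad\mathrm{var}(\hat S_m)\le C(1+u_m)\,m/n.$$

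The next result treats a fixed pilot bandwidth and an arbitrary $\hat S$, which may be computed from the same data. Put

$$\eta=|\hat S-S|,\quad s=\min(p-2,\tfrac94),\quad\alpha'=\min(\alpha,1),\quad\ell(b)=\min\{1,|\log(b/b_M)|\}.$$

**Proposition 2.** *Suppose that Assumptions 1–4 hold, that $n^{-1/5}\le h\le n^{-1/9}$ and that $1\le\lambda\le\log n$. For large $n$, uniformly on $\mathcal P(p,\alpha,L)$, each of the following has probability at least $1-C\lambda^{-2}$:*

(a) $\ell\{\hat b_1(h)\}\le C(h^{2s}+n^{-4\alpha'/5}+\eta+\lambda n^{-1}h^{-9/2})$;

(b) $\ell\{\hat b_2(0)\}\le C(n^{-4\alpha'/5}+\eta+\lambda n^{-1/10})$;

(c) $\ell\{\hat b_2(h)\}\le C[(n^{1/5}h)^{-3}\{nh^{2p+1}+(nh)^{-\alpha'}+\eta\}+\lambda n^{-1/10}]$, *provided that $p\le3$.*

Our first theorem is the direct improvement of (1·3).

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that $\hat S$ is consistent. Then*

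$$\hat b=b_M\{1+O_p(\rho_n+n^{-4\alpha/5}+|\hat S-S|)\},$$

*where*

$$\rho_n=\begin{cases}n^{-1/10}\log n&(2<p\le9/4),\\ (n^{-1}\log n)^{4(p-2)/(4p+1)}&(9/4<p<17/4),\\ n^{-1/2}&(p\ge17/4).\end{cases}$$

*The bound is uniform on $\mathcal P(p,\alpha,L)$ if $\hat S$ is uniformly consistent there.*

Under the conditions of (1·3) we may take $\alpha=1$, and the term $n^{-4\alpha/5}$ is then negligible.

To include the cost of not knowing the covariances, define

$$\kappa=\frac{1+\alpha}{2p+1+\alpha},\quad r_1=\frac{4(p-2)}{4p+1},\quad r_2=\frac\alpha{2\alpha+1},\quad r_3=\alpha(1-\kappa)+3\max(\tfrac15-\kappa,0),$$

$$r(p,\alpha)=\begin{cases}\min(r_1,r_2)&\text{if }p>9/4\text{ and }\alpha>1/8,\\ \min(1/10,r_3)&\text{otherwise.}\end{cases}\tag{3·1}$$

**Theorem 2.** *Suppose that Assumptions 1 and 4 hold and that $W(0)>0$. For every $p>2$ and $\alpha>0$, the minimax relative rate on $\mathcal P(p,\alpha,L)$ is $n^{-r(p,\alpha)}$, in the following sense.*

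(a) *One of Methods* (i) *and* (ii), *with $\hat S=\hat S_m$ and with $h,m$ depending only on $n,p,\alpha$, has relative error $O_p(n^{-r(p,\alpha)})$ uniformly on the class.*

(b) *There is a $c>0$ such that, the infimum being over all selectors,*

$$\liminf_{n\to\infty}\ \inf_{\tilde b}\ \sup_{\mathcal P(p,\alpha,L)}\mathrm{pr}\{|\tilde b/b_M-1|>cn^{-r(p,\alpha)}\}\ge\tfrac14.$$

*This remains true if the residuals are known to be Gaussian.*

The exponents $1/10$ and $r_1$ are familiar from independent data (Hall & Marron, 1991; Bickel & Ritov, 1988), and $r_2$ from spectral estimation (Parzen, 1957). The exponent $r_3$ measures confounding. Near frequency $n^\kappa$, an admissible change in $g$ can imitate an admissible change of size $n^{-\alpha(1-\kappa)}$ in the residual spectrum. If $\kappa\ge1/5$, that is if $p\le2+2\alpha$, this ambiguity passes to $b_M$ in full. Otherwise it is damped by the factor $(n^\kappa b_M)^3$. The five regimes meet at $(p,\alpha)=(9/4,1/8)$.

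Confounding also decides whether $p$ and $\alpha$ must be known.

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold and that $W(0)>0$. Let $p_0\ge2$, $\alpha_0>0$ and $\Pi=\{(p,\alpha):p>p_0,\ \alpha\ge\alpha_0\}$.*

(a) *If $r_3(p_0,\alpha_0)\ge1/10$, then one selector, depending only on $p_0$ and $\alpha_0$, has relative error $O_p(n^{-r(p,\alpha)}\log n)$ uniformly on each class $\mathcal P(p,\alpha,L)$ with $(p,\alpha)\in\Pi$. This applies in particular to $p_0=2$, $\alpha_0=5/39$.*

(b) *If $r_3(p_0,\alpha_0)<1/10$, then there are $\epsilon>0$ and two pairs in $\Pi$ such that no selector has relative error $O_p(n^{-r(p,\alpha)+\epsilon})$ uniformly on both classes.*

We do not claim that the logarithmic factors in Theorems 1 and 3 are the smallest possible.

*Remark* 1. Apart from its logarithmic factors, $\rho_n$ cannot be improved uniformly over the functions in Assumption 3, even if the residuals are known to be independent standard normal.

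*Remark* 2. If $\alpha<1/8$ and $p>2+2\alpha$, then $r(p,\alpha)>4\alpha/5$. On the other hand $\sup|b_A/b_M-1|\ge cn^{-4\alpha/5}$ over the class. In the worst case, therefore, the selector of Theorem 2 is closer to $b_M$ than is the true value of (2·1).

## 4. Examples and applications

Table 1 compares the exponents. Its second column disregards the error of $\hat S$ in (1·3), whereas the next three include the cost of estimating the covariances.

Table 1. *Exponents of $1/n$ in the relative error*

| $p$ | $q/10$ in (1·3) | $r(p,1/20)$ | $r(p,1)$ | $r(p,3)$ | Exponent of $\rho_n$ |
|---|---|---|---|---|---|
| 2·1 | 0·010 | 0·040 | 0·100 | 0·100 | 0·100 |
| 2·25 | 0·025 | 0·073 | 0·100 | 0·100 | 0·100 |
| 2·5 | 0·050 | 0·100 | 0·182 | 0·182 | 0·182 |
| 3 | 0·100 | 0·100 | 0·308 | 0·308 | 0·308 |
| 4 | 0·200 | 0·100 | 0·333 | 0·429 | 0·471 |
| 5 | 0·200 | 0·100 | 0·333 | 0·429 | 0·500 |

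Suppose that Assumptions 1–4 hold with $p\ge17/4$. If the residuals are $m_0$-dependent and $m\ge\max(m_0,1)$ is fixed, Proposition 1 and Theorem 1 give $\hat b/b_M-1=O_p(n^{-1/2})$. If the covariances decay geometrically, as for an autoregressive moving average process, the selector of Theorem 3 with $p_0=2$, $\alpha_0=5/39$ has relative error $O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$. No model or order need be specified for this.

These comparisons are asymptotic. The thresholds in (2·5) have not been calibrated for finite samples, and we report no simulations.

## Appendix

### Proofs

All bounds hold for large $n$, uniformly on the class. We repeatedly use

$$\mathrm{var}\Big(\sum a_i\varepsilon_i\Big)\le L\sum a_i^2,\qquad\mathrm{var}\Big(\sum a_{ij}\varepsilon_i\varepsilon_j\Big)\le(2L^2+L)\sum a_{ij}^2.\tag{A·1}$$

Both follow by bounding the norm of a covariance matrix by its largest absolute row sum. For the second, note that

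$$\mathrm{cov}(\varepsilon_i\varepsilon_j,\varepsilon_k\varepsilon_l)=\gamma_{i-k}\gamma_{j-l}+\gamma_{i-l}\gamma_{j-k}+\mathrm{cum}(\varepsilon_i,\varepsilon_j,\varepsilon_k,\varepsilon_l).$$

*Proof of Proposition* 1. The part of $\hat S_m$ which is quadratic in the residuals has mean

$$\sum_{j=0}^6(-1)^j\binom6j\sum_{|\nu|\le m}\gamma_{j\mu-\nu}=S+O\Big(\sum_{|\nu|>m}|\gamma_\nu|\Big),$$

since $j\mu-\nu>m$ for $j\ge1$. Its matrix has $O(nm)$ nonzero entries, each $O(1/n)$, so its variance is $O(m/n)$.

The third differences of $g$ are $O\{(m/n)^{\min(p,3)}\}$. Hence the deterministic part is $O(u_m)$. The linear part has $n$ coefficients of order $(m/n)^{1+\min(p,3)}$, and so has variance $O(u_mm/n)$. □

We need some further notation. Define $\bar g$ and $\bar\varepsilon$ as we defined $\bar Y$, and put $g=0$ outside $[0,1]$. Then $|\bar g-g|\le L/n$ almost everywhere. Since $b,h\to0$, only a small neighbourhood of $[\delta,1-\delta]$ matters, and pointwise bounds on smoothed versions of $g$ refer to this neighbourhood. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are unweighted.

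A dot denotes differentiation with respect to $\log b$, and $D=d/dt$. The map $b\mapsto W_b$ is continuously differentiable in $L^1$, with

$$\dot R_b=\dot W_b=-\{(xW)'\}_b,\qquad\|\dot W_b\|_1\le C,\qquad\|\dot W_b\|_2\le Cb^{-1/2}.$$

Define kernels on $[-1,1]$ by

$$U_0(x)=\int_{|x|}^1(y-|x|)W(y)\,dy,\quad U_1(x)=\int_{|x|}^1yW(y)\,dy,\quad U_2=U_1+x^2W.$$

Then $U_0''=W-I$ as distributions, $U_{j+1}=U_j-xU_j'$ and $\int U_j=2^{j-1}C_2$. It follows that

$$R_b=b^2D^2U_{0,b},\qquad\dot R_b=b^2D^2U_{1,b},\qquad\ddot R_b=b^2D^2U_{2,b},\tag{A·2}$$

where the last identity is applied only to $g$.

If $y$ has bounded Hölder norm of order $u\le4$, in the sense of Assumption 3, Taylor's formula gives

$$|J_hy|\le Ch^u,\qquad|D^jK_hy|\le C(1+h^{u-2})\quad(j=0,1,2).\tag{A·3}$$

Put $A(b)=b^4+(nb)^{-1}$. Considering $b\ge n^{-1/5}$ and $b\le n^{-1/5}$ separately shows that

$$b^j\le n^{(4-j)/5}A(b)\quad(-1\le j\le4).\tag{A·4}$$

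Finally, let $\bar\gamma$ be the piecewise linear function with $\bar\gamma(\nu/n)=\gamma_\nu$. For a kernel or finite signed measure $F$, let $\Gamma(F)$ be the integral of $\bar\gamma$ against $F$. By Assumption 2,

$$n\int\bar\gamma=S,\qquad n\int|\bar\gamma|\le L,\qquad n\int|nt|^{\alpha'}|\bar\gamma(t)|\,dt\le L.\tag{A·5}$$

**Lemma 1.** (i) *For a Hilbert–Schmidt operator $T$ on $L^2(\mathbb R)$,*

$$\mathrm{var}\Big(\int\bar Y\,T\bar Y\Big)\le C\{n^{-2}\|T\|_{\rm HS}^2+n^{-1}\|(T+T^*)g\|_2^2\}.$$

(ii) *If $F_1,F_2$ are symmetric signed measures on $[-\delta,\delta]$ with total variation $O(1)$, then*

$$E\langle F_1\bar\varepsilon,F_2\bar\varepsilon\rangle=v_0\Gamma(F_1*F_2)+O(n^{-2}).$$

(iii) *If $|F(0)|\le a$ and $|F(t)-F(0)|\le a\min(1,|t|/w)$ almost everywhere, then*

$$|n^{-1}\hat SF(0)-\Gamma(F)|\le Can^{-1}\{\eta+(nw)^{-\alpha'}\}.$$

*Proof.* (i) The indicators of the design intervals, multiplied by $n^{1/2}$, are orthonormal. Bessel's inequality and (A·1) therefore give the bound with $\bar g$ in place of $g$. The replacement costs at most $Cn^{-3}\|T\|_{\rm HS}^2$.

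(ii) Extend $\bar\varepsilon$ to the line using the whole stationary series, which does not alter the left side. The function $E\{(F_1\bar\varepsilon)(t)(F_2\bar\varepsilon)(t)\}$ is bounded, has period $1/n$, and has average $\Gamma(F_1*F_2)$. After centring it has a periodic second primitive of size $O(n^{-2})$. Integrate by parts twice against $v$.

(iii) Use (A·5) and $\min(1,y)\le y^{\alpha'}$. □

**Lemma 2.** *Let $B(b)=\|R_bg\|^2$ and $N(b)=B(b)+v_0\Gamma(V_b)$. Then $cA\le\ddot N\le CA$ on $H_n$. The minimizer $b_N$ of $N$ on $H_n$ satisfies $b_N/b_A\to1$ and $|\log(b_M/b_N)|\le Cn^{-3/5}$.*

*Proof.* By (A·2) and the equicontinuity of $g''$, the $j$th derivative of $B$ with respect to $\log b$ is

$$4^{j-1}C_2^2\|g''\|^2b^4\{1+o(1)\}\quad(j=0,1,2),$$

uniformly for $b\le1/\log n$. Since $V''=W'*W'$ is continuous, $bV_b$, $b\dot V_b$ and $b\ddot V_b$ are fixed bounded continuous functions of $t/b$. Their values at zero are $V(0)$, $-V(0)$ and $V(0)$. By (A·5), the $j$th derivative of $v_0\Gamma(V_b)$ is therefore $(-1)^jC_1S(nb)^{-1}\{1+o(1)\}$ on $H_n$. This proves the assertions about $\ddot N$ and $b_N/b_A$.

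The bias of $\hat g$ is $R_bg+W_b(\bar g-g)$. Lemma 1(ii) and (A·4) give, on $H_n$,

$$|M-N|+|\dot M-\dot N|\le C(b^2n^{-1}+n^{-2})\le Cn^{-3/5}A.\tag{A·6}$$

To the right of $H_n$ the integrated squared bias is at least $cb^4$. To the left, the weights $w_j$ in (1·2) are nonnegative, sum to one and occupy $O(nb)$ consecutive indices. Thus $|\sum w_je^{ij\omega}|\ge\frac12$ for $|\omega|\le c/(nb)$. Assumption 2 bounds the spectral density below on a fixed neighbourhood of zero, so the variance is at least $c/(nb)$.

It follows that $b_M$ has exact order $n^{-1/5}$ and that $\dot M(b_M)=0$. The last assertion now follows from (A·6) and $\ddot N\ge cA$. □

The next lemma uses the standard peeling argument (van der Vaart & Wellner, 1996, § 3.2).

**Lemma 3.** *Put $x=\log(b/b_N)$. Let $\hat M$ be a continuously differentiable random function on $H_n$ with*

$$|\dot{\hat M}-\dot N|\le A(b)\{\beta+\xi(b)+1(|x|>1)/\log n\}.$$

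*Here $\beta\ge0$ may be random, $\xi\ge0$ and $E\{\xi(b)^2\}\le\sigma^2$. If $\hat M$ is minimized at $x=\hat x$, then for $\lambda\ge1$*

$$\mathrm{pr}\{\min(|\hat x|,1)>C(\beta+\lambda\sigma)\}\le C\lambda^{-2}+C\sigma^2\log^2n.$$

*Proof.* Regard all functions as functions of $x$. On any unit interval $A$ varies by a factor at most $e^4$. Integrating $\ddot N\ge cA$ twice therefore gives

$$N(x)-N(0)\ge c\min(|x|,1)\Big|\int_0^xA\Big|.$$

Let $\bar\xi(x)$ be the $A$-weighted average of $\xi$ between $0$ and $x$. Since $\hat M(\hat x)\le\hat M(0)$, we obtain $c\min(|\hat x|,1)\le\beta+\bar\xi(\hat x)$, after absorbing $1/\log n$ into the left side. For large $C$, the event in the lemma thus implies

$$|\hat x|>\lambda\sigma,\qquad\bar\xi(\hat x)\ge\tfrac12c\min(|\hat x|,1).$$

If $y<|\hat x|\le\min(2y,1)$, then $\bar\xi(\hat x)\le Cy^{-1}\int_{-2y}^{2y}\xi$. This bound has second moment at most $C\sigma^2$, so this case contributes probability at most $C\sigma^2/y^2$. Summing over $y=2^j\lambda\sigma<1$, $j\ge0$, gives $C\lambda^{-2}$.

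If $|\hat x|>1$, then $\bar\xi(\hat x)\le C\int\xi$, the integral being over the whole range of $x$. That range has length less than $\log n$, and Markov's inequality gives the second term. □

*Proof of Proposition* 2. Each criterion has the form $\hat M=Q(\bar Y)+n^{-1}v_0\hat SF(0)$, with $Q$ quadratic. Here $F=V_b-R_b*R_b*G_h$ for (2·2) and $F=2W_b*G_h$ for (2·3). Since $J_h*J_h=I-G_h$, Lemma 1(ii) gives, in both cases,

$$E\dot Q(\bar\varepsilon)=v_0\Gamma(\dot V_b-\dot F)+O(n^{-2}).$$

Hence $\dot{\hat M}-\dot N=E_1+E_2+E_3+O(n^{-2})$, where

$$E_1=\dot Q(\bar g)-\dot B,\quad E_2=v_0\{n^{-1}\hat S\dot F(0)-\Gamma(\dot F)\},\quad E_3=\dot Q(\bar Y)-E\dot Q(\bar Y).$$

We apply Lemma 3 with $\xi=|E_3|/A$, and then pass from $b_N$ to $b_M$ by Lemma 2. Relative errors of order $n^{-3/5}$ are negligible in all three assertions; by (A·4) this covers terms of order $b^2/n$. The quantity $(nb)^{-\alpha'}$ is $O(n^{-4\alpha'/5})$ for $|x|\le1$, and is $o(1/\log n)$ throughout $H_n$. In each case $\sigma$ is bounded by a negative power of $n$, so that $\sigma^2\log^2n\le\lambda^{-2}$.

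(a) Here

$$\dot Q(y)=2\langle R_by,\dot R_by\rangle-2\langle R_bJ_hy,\dot R_bJ_hy\rangle.$$

By (A·2) and $|J_hg''|\le Ch^s$, we have $|E_1|\le C(b^4h^{2s}+b^2/n)$.

Next, $\dot F=\dot V_b-2b^4U_{0,b}*U_{1,b}*D^4G_h$. Lemma 1(iii) applies to its two terms with $(a,w)=(C/b,b)$ and $(Cb^4h^{-5},h)$. Since $nh^5\ge1$,

$$|E_2|\le CA(b)\{\eta+n^{-4\alpha'/5}+(nb)^{-\alpha'}\}.$$

For $E_3$, write $Q(y)=\langle R_b(2I-K_h)y,R_bK_hy\rangle$. Then $\dot Q$ is the sum of two forms $\int y\,Ty$, with

$$T=b^4(2I-K_h)\,U_{i,b}\,D^2\,v\,U_{j,b}\,D^2K_h,\qquad\{i,j\}=\{0,1\},$$

where $v$ acts by multiplication. Convolution with $f_1$ followed by multiplication by $f_2$ has Hilbert–Schmidt norm $\|f_1\|_2\|f_2\|_2$. Expanding the outer derivative by the product rule thus gives $\|T\|_{\rm HS}\le Cb^4h^{-9/2}$.

The same expansion, with (A·3) applied to $g''$, gives $\|Tg\|_2\le Cb^4(1+h^{s-2})$. Also

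$$T^*g=b^4U_{j,b}D^2K_h\{v\,U_{i,b}(2I-K_h)g''\}.$$

The function in braces has compact support and bounded Hölder norm of order $\min(s,2)$. By (A·3), $T^*g$ obeys the same bound as $Tg$. By Lemma 1(i) we may take

$$\sigma=C(n^{-1}h^{-9/2}+n^{-1/2}+n^{-1/2}h^{s-2})\le C(n^{-1}h^{-9/2}+h^{2s+1/2}).$$

The inequality uses $h\le n^{-1/9}$ and the fact that $n^{-1/2}h^{s-2}$ is the geometric mean of the last two terms. Since $\lambda h^{1/2}\le1$, assertion (a) follows.

(b), (c) Now $\dot Q(y)=\int y\,Ty$ with

$$T=2R_b\,v\,\dot W_b+2J_h\,v\,\dot W_bJ_h.$$

Thus $\|T\|_{\rm HS}\le Cb^{-1/2}$. The functions $g$, $J_hg$ and $vJ_hg$ have bounded second derivatives, so (A·2) gives $\|(T+T^*)g\|_2\le Cb^2$. By Lemma 1(i) and (A·4), the standard deviation of $E_3$ is at most

$$C(n^{-1}b^{-1/2}+n^{-1/2}b^2)\le Cn^{-1/10}A(b).$$

If $h=0$, then $|E_1|\le Cb^2/n$ and $\dot F=2\dot W_b$, with $\dot F(0)=-2W(0)/b$. Almost everywhere, $|(xW)'-W(0)|\le C\min(1,|x|)$. Lemma 1(iii) gives $|E_2|\le CA(b)\{\eta+(nb)^{-\alpha'}\}$, which proves (b).

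In case (c), $|J_h\bar g|\le Ch^p$ and $|\dot W_bJ_h\bar g|\le Cb^2h^{p-2}$, because both bounds dominate the discretization error $O(1/n)$. Hence $|E_1|\le C(b^2h^{2p-2}+b^2/n)$. Further, $\dot F=2b^2U_{1,b}*D^2G_h$, so Lemma 1(iii) gives

$$|E_2|\le Cn^{-1}b^2h^{-3}\{\eta+(nh)^{-\alpha'}\}.$$

Since $b^2\le n^{2/5}A(b)$, assertion (c) follows. □

The following is the usual deterministic property of Lepski's rule.

**Lemma 4.** *Suppose that $|x_j-x|\le a_j+\tau_j$ for all $j$, where $a_j\ge0$ is nonincreasing and $\tau_j\le\tau_{j+1}\le C_0\tau_j$. Then $|x_{\hat\jmath}-x|\le6C_0\min_j(a_j+\tau_j)$. If $a_0\le\tau_0$, then $\hat\jmath=0$.*

*Proof.* Let $i$ be the first index with $a_i\le\tau_i$, or $j_n$ if there is none. For $k>i$ we have $|x_i-x_k|\le2\tau_i+2\tau_k\le4\tau_k$. Hence $\hat\jmath\le i$ and $|x_{\hat\jmath}-x|\le a_i+5\tau_i$. For $j>i$ this is at most $6\tau_j$. For $j<i$ it is at most $6C_0a_j$, since $a_j\ge a_{i-1}\ge\max(a_i,\tau_i/C_0)$. The case $j=i$ is immediate. □

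*Proof of Theorem* 1. Put $\eta^*=\eta+n^{-4\alpha'/5}$, $a_j=C(h_j^{2s}+\eta^*)$ for $j<j_n$, and $a_{j_n}=C\eta^*$. Apply Proposition 2(a), (b) with $\lambda$ a small multiple of $\log n$. There are $O(\log n)$ indices, and $\max_j(a_j+\tau_j)=o_p(1)$. So, with probability tending to one, $|x_j-\log b_M|\le a_j+\tau_j$ for all $j$, and Lemma 4 applies.

For $p\le9/4$ take $j=j_n$. For $9/4<p<17/4$ take $h_j$ of order $(n^{-1}\log n)^{2/(4p+1)}$.

For $p\ge17/4$ we have $h_0^{2s}=n^{-1/2}$. If $a_0\le\tau_0$ then $\hat\jmath=0$, and otherwise Lemma 4 bounds the error by $Ca_0$. In either case

$$|\log(\hat b/b_M)|\le|x_0-\log b_M|+Ca_0=O_p(n^{-1/2}+\eta^*),$$

by Proposition 2(a) with fixed $\lambda$. Finally, $n^{-4\alpha'/5}\le n^{-4\alpha/5}+\rho_n$. □

All the lower bounds in Theorem 2 come from one construction. The device of matching normal moments, so that a bounded mean imitates additional variance, was used by Wang et al. (2008) for independent errors. Here it is arranged so that the additional noise is stationary and has only low frequencies.

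Let $\phi$ be a real even Schwartz function with $\int\phi\ne0$, whose Fourier transform vanishes outside $[-1,1]$. Put $\psi=\phi*\phi$. Poisson's summation formula gives $\sum_j\phi(x-j)\phi(y-j)=\psi(x-y)$.

Take $k=c_0n^\chi$ with $0<\chi<1$, and take $d>0$ with $d\le n^{-\epsilon}$ for some $\epsilon>0$. Define

$$Z(t)=a\sum_{j\in\mathbb Z}\zeta_j\phi(kt-j),\qquad a^2=dk/n.$$

If the $\zeta_j$ are independent with mean zero and variance one, then $Z$ has covariance function $a^2\psi(kt)$. Let $g_0(t)=t^2/2$, and let the $\varepsilon_i^0$ be independent standard normal variables, independent of the $\zeta_j$. We compare three models.

* In $P_0$ the regression function is $g_0$ and the residuals are $\varepsilon_i^0$.
* In $P_1$ the regression function is $g_0+Z$ and the residuals are $\varepsilon_i^0$. The $\zeta_j$ have a common finitely supported law whose first $q_0\ge\max(2,2/\epsilon)$ moments are those of $N(0,1)$; Gauss–Hermite quadrature supplies such a law. Thus $P_1$ is a mixture of models.
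* In $P_2$ the regression function is $g_0$ and the residuals are $\varepsilon_i^0+Z(t_i)$, with standard normal $\zeta_j$.

**Lemma 5.** *For sufficiently small $c_0$ and $c_1$ the following hold.*

(i) *If $d\le c_1nk^{-2p-1}$, all components of $P_1$ belong to $\mathcal P(p,\alpha,L)$, whatever $\alpha$. If $d\le c_1(k/n)^\alpha$, then $P_2$ belongs to $\mathcal P(p,\alpha,L)$, whatever $p$.*

(ii) *The total variation distances between the laws of the data satisfy $\mathrm{TV}(P_0,P_2)\le Cdk^{1/2}$ and $\mathrm{TV}(P_1,P_2)\to0$.*

(iii) *With probability tending to one, the values of $\log b_M$ differ by at least*

* *$cd\min\{(kn^{-1/5})^3,1\}$ between $P_0$ and $P_2$;*
* *$cd\min\{(kn^{-1/5})^3,1\}$ between $P_1$ and $P_2$, if $W(0)>0$;*
* *$cd(kn^{-1/5})^5$ between $P_0$ and $P_1$, if $\chi\le1/5$.*

*In* (iii) *it is assumed that the models compared satisfy their conditions in* (i), *and that the stated bound is at least of order $n^{-1/2}$.*

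*Proof.* (i) The model $P_0$ satisfies Assumptions 2 and 3 with $\max(1,1/v_0)<L$ in place of $L$. Under $P_1$ the Hölder norm of $Z$ is at most $Cak^p\le Cc_1^{1/2}$, and $Z''\to0$ uniformly. Under $P_2$ the residuals are stationary and Gaussian, $S\ge1$, and

$$\sum_\nu(1+|\nu|)^\alpha a^2|\psi(k\nu/n)|\le Cd(n/k)^\alpha\le Cc_1.$$

(ii) The Kullback–Leibler divergence of $P_2$ from $P_0$ is at most

$$\tfrac14\sum_{i,j=1}^na^4\psi\{k(i-j)/n\}^2\le Cd^2k.$$

Pinsker's inequality gives the first bound.

For the second, let $e_j\in\mathbb R^n$ have entries $a\phi(kt_i-j)$. Then $|e_j|^2\le Cd$ and $\sum_j|e_j|^2=\psi(0)dk$. Replace the bounded $\zeta_j$ by normal variables one at a time. The other summands are independent of $\zeta_j$, so one replacement costs at most the distance between the two univariate laws of $\varepsilon_1^0+|e_j|\zeta_j$. Expand the translated normal density by Taylor's formula in $L^1$. The terms up to order $q_0$ cancel, leaving at most $C|e_j|^{q_0+1}$.

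The tails of the series $\sum\zeta_je_j$ tend to zero in mean square. After adding the normal errors their effect vanishes in total variation. Hence $\mathrm{TV}(P_1,P_2)\le Ckd^{(q_0+1)/2}\to0$.

(iii) Let $N_0,N_1,N_2$ be the functions of Lemma 2 for the three models. Let $b$ be the nonrandom minimizer of $N_0$ or of $N_2$, and put $z=kb$. If $\chi\le1/5$ we can make $z$ as small as we wish through $c_0$. Otherwise $z\to\infty$.

For $F=W$ or $V$ define

$$\Lambda_F=-\int\psi(kt)\dot F_b(t)\,dt=-\int zx\,\psi'(zx)F(x)\,dx.$$

As $z\to\infty$, $z\Lambda_F\to F(0)(\int\phi)^2$. As $z\to0$,

$$\Lambda_F=z^2\|\phi'\|_2^2\int x^2F-\tfrac16z^4\|\phi''\|_2^2\int x^4F+O(z^6).$$

Thus $\Lambda_V$ has exact order $\min(z^2,1/z)$, and so has $\Lambda_W$ if $W(0)>0$. Moreover $\int x^2V=2C_2$ and $\int x^4V=2\int x^4W+6C_2^2$, so

$$2\Lambda_W-\Lambda_V=C_2^2\|\phi''\|_2^2z^4+O(z^6).\tag{A·7}$$

Linear interpolation of $\psi(kt)$ at the points $\nu/n$ has error at most $C(k/n)^2(1+k|t|)^{-2}$. Therefore

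$$\dot N_2-\dot N_0=-v_0a^2\Lambda_V+O\{a^2(k/n)^2\min(1,1/z)\}=-v_0a^2\Lambda_V\{1+o(1)\}.\tag{A·8}$$

Since $R_bg_0=C_2b^2/2$ and $\dot R_bg_0=C_2b^2$,

$$\dot N_1-\dot N_0=2\langle R_bZ,\dot R_bZ\rangle+C_2b^2\int Z\,(2R_b+\dot R_b)v.$$

The map $\zeta\mapsto Z$ from $\ell^2$ to $L^2$ has norm at most $Cak^{-1/2}$. By (A·2) applied to $v$, the linear term has standard deviation $O(ab^4k^{-1/2})=o(n^{-13/10})$.

The quadratic term has mean $v_0a^2(2\Lambda_W-\Lambda_V)$. Its standard deviation is at most a constant times the Frobenius norm of its matrix in the $\zeta_j$. This norm is at most

$$Ca^2k^{-1}\|R_b\,v\,\dot W_b\|_{\rm HS}\le Ca^2k^{-1}b^{-1/2}=o(a^2/z).$$

For bounded $z$ we need a second bound. By (A·2), the $(i,j)$th entry is in absolute value at most

$$Ca^2z^4\int v(t)(1+|kt-i|)^{-2}(1+|kt-j|)^{-2}\,dt.$$

These bounds have maximum $O(a^2z^4/k)$ and sum $O(a^2z^4)$, so the Frobenius norm is $O(a^2z^4k^{-1/2})$. Consequently

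$$\dot N_1-\dot N_0=v_0a^2(2\Lambda_W-\Lambda_V)+o_p\{a^2\min(z^4,1/z)+n^{-13/10}\}.\tag{A·9}$$

Subtracting (A·8) shows that $\dot N_1-\dot N_2$ has leading term $2v_0a^2\Lambda_W$.

If $b$ minimizes $N_i$, the bound $\ddot N_j\le CA$ shows that the logarithms of the minimizers of $N_i$ and $N_j$ differ by at least $cn^{4/5}|\dot N_j(b)-\dot N_i(b)|$. Now $n^{4/5}a^2$ has exact order $dz$, and the three assertions follow from (A·7)–(A·9). The remainders $o_p(n^{-1/2})$ from (A·9) and $O(n^{-3/5})$ from Lemma 2 are negligible by assumption. □

*Proof of Theorem* 2. (a) Suppose first that $p>9/4$ and $\alpha>1/8$. Then

$$u_m\le(m/n)^{1/2}\quad(m\le n^{4/5}).\tag{A·10}$$

With $m=\lfloor n^{1/(2\alpha+1)}\rfloor$, Proposition 1 gives $\eta=O_p(n^{-r_2})$. Use $\hat b_1(h)$ with $h=n^{-2/(4s+9)}$. Since $r_2\le\min(1/2,4\alpha'/5)$, Proposition 2(a) gives the exponent $\min(r_1,r_2)$.

It remains to attain $\min(1/10,r_3)$, which we do for all $p$ and $\alpha$. For $p\ge5/2$,

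$$r_3\ge\frac35-\frac{3+3\alpha-2p\alpha}{2p+1+\alpha}\ge\frac1{10}.\tag{A·11}$$

Since the classes are nested, we may therefore assume that $p\le5/2$. Put $h=n^{-\kappa}$ and $m=\lfloor nh\rfloor$. Then $nh^{2p+1}=(nh)^{-\alpha}=n^{-\alpha(1-\kappa)}$, and Proposition 1 gives

$$\eta=O_p(n^{-\alpha(1-\kappa)}+h^{1/2}).$$

If $\kappa\ge1/5$, use $\hat b_2(0)$ and Proposition 2(b), noting that $h^{1/2}\le n^{-1/10}$ and $4\alpha/5\ge\alpha(1-\kappa)$.

If $\kappa<1/5$, then $\alpha<1/4$ and $\kappa>1/6$. Use $\hat b_2(h)$ and Proposition 2(c), noting that $(n^{1/5}h)^{-3}h^{1/2}\le n^{-1/10}$. In both cases the relative error is

$$O_p(n^{-r_3}+n^{-1/10}).\tag{A·12}$$

(b) Suppose that two of the three models are within total variation distance $1/3$, and that their values of $\log b_M$ differ by at least $3\Delta$ with probability tending to one. At least one of the two is not a mixture. If, under that model, $\log\tilde b$ is within $\Delta$ of its target with probability at least $3/4$, then the same event has probability at least $5/12$ under the other. Under the other model, or one of its components, the error then exceeds $\Delta$ with probability at least $5/12-o(1)$.

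It therefore suffices to apply Lemma 5 with the following choices, where $c_2$ is sufficiently small.

| Condition | Models | $\chi$ | $d$ | Order of $\Delta$ |
|---|---|---|---|---|
| $9/4<p\le17/4$ | $P_0,P_1$ | $2/(4p+1)$ | $c_2k^{-1/2}$ | $n^{-r_1}$ |
| $p\le9/4$ | $P_0,P_1$ | $1/5$ | $c_2k^{-1/2}$ | $n^{-1/10}$ |
| $\alpha>1/8$ | $P_0,P_2$ | $2\alpha/(2\alpha+1)$ | $c_2k^{-1/2}$ | $n^{-r_2}$ |
| $\alpha\le1/8$ | $P_0,P_2$ | $1/5$ | $c_2k^{-1/2}$ | $n^{-1/10}$ |
| $r_3<1/10$ | $P_1,P_2$ | $\kappa$ | $c_2(k/n)^\alpha$ | $n^{-r_3}$ |

In the first two rows $k^{2p+1/2}=O(n)$. In the next two $k^{-1/2}=O\{(k/n)^\alpha\}$. In the last, $(k/n)^\alpha$ and $nk^{-2p-1}$ have the same order. This verifies the conditions of Lemma 5(i). The distance is at most $1/3$ by Lemma 5(ii) and the triangle inequality. If $p>17/4$ then $r_1>1/2>r_2$, so the table covers every case of (3·1). □

*Proof of Theorem* 3. (a) Let $\tilde b$ be the selector leading to (A·12), tuned to $\min(p_0,5/2)$ and $\alpha_0$. Its relative error is $O_p(n^{-1/10})$ uniformly on each class indexed by $\Pi$. This includes $p_0=2$, for then $\kappa\ge1/5$, and the argument uses only Proposition 2(b) and $u_m\le m(m/n)^4$.

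Define $\hat S$ by applying (2·5) to the $\hat S_m$ with $m=2^j\le n^{4/5}$, using thresholds $(m/n)^{1/2}\log n$. Construct $\hat b$ with this $\hat S$, but set $x_{j_n}=\log\tilde b$.

By construction $|\log(\hat b/\tilde b)|\le4\tau_{j_n}=O(n^{-1/10}\log n)$. This proves the assertion if $p\le9/4$ or $\alpha\le1/8$, since then $r\le1/10$.

Otherwise, Proposition 1, (A·10) and Chebyshev's inequality show that, with probability $1-O(1/\log n)$,

$$|\hat S_m-S|\le Cm^{-\alpha}+(m/n)^{1/2}\log n$$

for all the values of $m$ considered. Lemma 4 gives $\eta=O_p(n^{-r_2}\log n)$. The proof of Theorem 1 now applies with $a_{j_n}=0$, and gives the required bound. Finally, $r_3(2,\alpha)=4\alpha/(5+\alpha)$, which equals $1/10$ at $\alpha=5/39$.

(b) By continuity there is a $p_1>p_0$ with $r_3(p_1,\alpha_0)<1/10$. Then $p_1<5/2$ by (A·11). Also $\alpha_0<1$, because $r_3\ge2/3$ whenever $\alpha\ge1$. The pairs $(p_1,1)$ and $(3,\alpha_0)$ thus belong to $\Pi$, and both have $r\ge1/10$.

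Use the last row of the preceding table at $(p_1,\alpha_0)$. By Lemma 5(i), $P_1$ is supported on $\mathcal P(p_1,1,L)$ and $P_2$ belongs to $\mathcal P(3,\alpha_0,L)$. For large $n$, every selector therefore has error at least $cn^{-r_3(p_1,\alpha_0)}$, with probability at least $1/4$, at some model in one of these two classes. Take $\epsilon=\frac12\{1/10-r_3(p_1,\alpha_0)\}$. □

*Proof of Remarks* 1 *and* 2. The first two rows of the preceding table use only independent standard normal residuals, and prove Remark 1 for $p\le17/4$. For larger $p$, compare $g_0$ with $(1+c_2n^{-1/2})g_0$. The divergence is $O(c_2^2)$, and by Lemma 2 the values of $\log b_M$ differ by at least a constant times $n^{-1/2}$.

For Remark 2, $p>2+2\alpha$ means that $\kappa<1/5$, so that $r_3>4\alpha/5$; also $1/10>4\alpha/5$. Now compare $P_0$ and $P_2$ with $\chi=1/5$ and $d=c_1(k/n)^\alpha$. Poisson's formula gives $S=1+d\int\psi$ under $P_2$, so $\log b_A$ changes by $\frac15d\int\psi+o(d)$. By (A·8) and Lemma 2, $\log b_M$ changes by at most $Cc_0^3d+o(d)$. For small $c_0$, one of the two models therefore has $|\log(b_A/b_M)|\ge cd$, and $d$ has exact order $n^{-4\alpha/5}$. □

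## References

Beran, J. & Feng, Y. (2002). Iterative plug-in algorithms for SEMIFAR models: definition, convergence, and asymptotic properties. *J. Comp. Graph. Statist.* **11**, 690–713.

Bickel, P. J. & Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā* A **50**, 381–93.

Chan, K. W. (2022). Optimal difference-based variance estimators in time series: a general framework. *Ann. Statist.* **50**, 1376–400.

Chiu, S. T. (1989). Bandwidth selection for kernel estimate with correlated noise. *Statist. Prob. Letters* **8**, 347–54.

Chu, C. K. & Marron, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* **19**, 1906–18.

De Brabanter, K., Cao, F., Gijbels, I. & Opsomer, J. (2018). Local polynomial regression with correlated errors in random design and unknown correlation structure. *Biometrika* **105**, 681–90.

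Feng, Y., Gries, T. & Fritz, M. (2020). Data-driven local polynomial for the trend and its derivatives in economic time series. *J. Nonparam. Statist.* **32**, 510–33.

Francisco-Fernández, M., Opsomer, J. & Vilar-Fernández, J. M. (2004). Plug-in bandwidth selector for local polynomial regression estimator with correlated errors. *J. Nonparam. Statist.* **16**, 127–51.

Gasser, T. & Müller, H.-G. (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*, Ed. T. Gasser and M. Rosenblatt, pp. 23–68. New York: Springer.

Hall, P., Lahiri, S. N. & Polzehl, J. (1995). On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.* **23**, 1921–36.

Hall, P. & Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Prob. Theory Rel. Fields* **90**, 149–73.

Härdle, W., Hall, P. & Marron, J. S. (1992). Regression smoothing parameters that are not far from their optimum. *J. Am. Statist. Assoc.* **87**, 227–33.

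Herrmann, E., Gasser, T. & Kneip, A. (1992). Choice of bandwidth for kernel regression when residuals are correlated. *Biometrika* **79**, 783–95.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Prob. Applic.* **35**, 454–66.

Liu, S. & Kong, X. (2025). Nonparametric regression and error covariance function estimation: beyond short-range dependence. arXiv:2504.19071.

Müller, H.-G. & Stadtmüller, U. (1988). Detecting dependencies in smooth regression models. *Biometrika* **75**, 639–50.

Opsomer, J., Wang, Y. & Yang, Y. (2001). Nonparametric regression with correlated errors. *Statist. Sci.* **16**, 134–53.

Parzen, E. (1957). On consistent estimates of the spectrum of a stationary time series. *Ann. Math. Statist.* **28**, 329–48.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215–30.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.

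Wang, L., Brown, L. D., Cai, T. T. & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–64.
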